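# Online Least Squares Estimation and the Kakeya Problem: How Many Parameters Need the Log-Determinant?

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence ellipsoids for least squares with adaptively chosen covariates have a squared radius of order $\log t$, and examples show that this order is necessary. However, a policy for collecting data must be fixed without knowing the parameter. We ask for how many parameters a single policy can make the logarithm necessary.

For Gaussian noise in dimension $d\ge2$, consider the parameters at which the squared self-normalized error reaches $(a-o(1))\log t$ infinitely often. We construct a policy for which this set has Hausdorff dimension at least $d(1-\frac{a}{d-1})$, for all $0<a\le d-1$. We prove that this value is optimal when $d=2$, and in every dimension when it is below one. In the remaining cases it is optimal up to a factor $9/8$, and exactly optimal if the Kakeya maximal conjecture holds.

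We also study the finite-sample question, which asks for the volume of the parameters at which a smaller confidence ellipsoid undercovers. In every dimension, the sharp bound on this volume is equivalent to the Kakeya maximal conjecture.

## 1 Introduction

Linear bandit algorithms and many adaptive controllers rely on a confidence ellipsoid around the least squares estimate. Let $\hat\theta_t$ be the ridge estimate of $\theta\in\mathbb R^d$, let $V_t$ be the regularized design matrix, and put $Q_t(\theta)=\|\hat\theta_t-\theta\|_{V_t}^2$. For unit noise and unit regularization, Abbasi-Yadkori, Pál and Szepesvári (2011) show that with probability at least $1-\delta$,

$$\forall t\ge0,\qquad \sqrt{Q_t(\theta)}\le\sqrt{\log\det V_t+2\log(1/\delta)}+\|\theta\|. \tag{1}$$

With bounded covariates the determinant contributes up to $d\log t$, and they remark that the logarithm is unavoidable. Its role in the worst case is now well understood. Lower bounds are given by Lai and Wei (1982), Lattimore (2023) and Chen et al. (2026). Whitehouse et al. (2023) and Janz (2026) give upper bounds in which the determinant is replaced by a measure of the conditioning of $V_t$.

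The simplest bad designs choose each covariate as a function of the past noise. A learner sees only the responses, so it can compute the noise only if it knows $\theta$. A policy may have one value of $\theta$ built into it, and then the logarithm is needed at that value. This leads to our question: *for how many values of $\theta$ can one policy make the logarithm necessary?*

The closest earlier results come from adaptive control. For Gaussian noise, Sternby (1977), Rootzén and Sternby (1984) and Kumar (1990) treat $\theta$ as random and deduce that least squares converges under any feedback, outside a null set of parameters. Nassiri-Toussi and Ren (1994) show that this null set can be nonempty. We know of no earlier determination of the dimension of an exceptional set of this kind.

Let $E_a$ be the set of $\theta$ at which $\limsup_t Q_t(\theta)/\log t\ge a$ with positive probability. It is empty for $a>d-1$. For $0<a\le d-1$, put

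$$D(a)=\frac{d}{d-1}\,(d-1-a).$$

We show that for Gaussian noise

$$D(a)\ \le\ \sup_{\text{policies}}\dim E_a\ \le\ \min\Big\{\frac{d+2}{d}(d-1-a),\ d-a\Big\}.$$

The two sides differ by a factor of at most $9/8$, and they agree when $d=2$. Thus in the plane the answer is $2(1-a)$. A separate argument shows that $D(a)$ is the exact answer in every dimension when $D(a)<1$.

The upper bounds come from geometry. Under a Gaussian prior, the unit ellipsoids $\{Q_t\le1\}$ produced by different runs of a policy are spread evenly over space. A parameter can be exceptional only if slightly enlarged copies of these ellipsoids pile up on it. The ellipsoids may be long and thin, so we must bound the overlap of thin tubes that are nearly disjoint before they are lengthened. Such configurations are familiar from the work of Fefferman (1971), and they are governed by the Kakeya and Nikodym maximal functions.

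For $d\ge3$ and $D(a)\ge1$, we obtain the exact value $D(a)$ only under the Kakeya maximal conjecture. For the finite-sample form of the question, the conjecture cannot be avoided. Use the squared radius $b+2\log(1/\delta)$ up to time $T$, with a number $b$ in place of the log-determinant. A simple policy makes these ellipsoids undercover on a set of volume about $\exp(-\frac{d}{2(d-1)}b)$. We prove that this is the largest possible volume, up to a factor $T^{o(1)}$, *if and only if* the Kakeya maximal conjecture holds in $\mathbb R^d$.

### 1.1 Notation

Throughout, $d\ge2$. The Euclidean norm is $\|x\|$, and $\|x\|_A^2=x^\top Ax$. We write $|W|$ for Lebesgue measure, $\dim W$ for Hausdorff dimension, $\|f\|_p$ for the norm of $L^p(\mathbb R^d)$, and $p'=p/(p-1)$. The relation $X\lesssim Y$ means $X\le CY$, where $C$ may depend on $d$ and on quantities that have been fixed, but not on the horizon $T$ or the tube radius $\rho$. The relation $X\lessapprox Y$ also allows a fixed power of $\log T$.

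## 2 Parameter-Dependent Tail Inequalities

**Assumption A1.** The responses are $y_t=x_t^\top\theta+\eta_t$, where the $\eta_t$ are independent standard Gaussian variables. The covariates satisfy $\|x_t\|\le1$. They are generated by a *policy*, that is, a sequence of measurable maps $x_t=\pi_t(\zeta,y_1,\dots,y_{t-1})$. Here $\zeta$ is a random seed independent of the noise. Neither the maps nor the law of $\zeta$ depend on $\theta$.

This assumption is in force throughout. Let $\mathcal F_t=\sigma(\zeta,y_1,\dots,y_t)$, and let $P_\theta$ be the law of the data. Define

$$V_t=I+\sum_{i\le t}x_ix_i^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{i\le t}x_iy_i,\qquad Q_T^*(\theta)=\max_{0\le t\le T}Q_t(\theta).$$

Let $\mathbb P$ be the law obtained by drawing $\Theta\sim N(0,I)$ and then drawing the data from $P_\Theta$. Given $\mathcal F_t$, the law of $\Theta$ is $N(\hat\theta_t,V_t^{-1})$, and the same holds at bounded stopping times. Dividing the posterior density by the prior density gives, for every $\theta$,

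$$\frac{dP_\theta}{d\mathbb P}\Big|_{\mathcal F_t}=\sqrt{\det V_t}\,\exp\Big(\frac{\|\theta\|^2-Q_t(\theta)}{2}\Big). \tag{2}$$

This identity is standard. Its reciprocal is a Gaussian mixture martingale like the one behind (1), and is a prior-posterior ratio in the sense of Waudby-Smith and Ramdas (2020).

Fix $T\ge2$. We use the determinant-doubling times that Abbasi-Yadkori et al. (2011) use to save computation:

$$\tau_0=0,\qquad \tau_{k+1}=T\wedge\min\{t>\tau_k:\det V_t>2\det V_{\tau_k}\}.$$

One round at most doubles the determinant, so $\det V_t\le4\det V_{\tau_k}$ for $t\le\tau_{k+1}$. Also $I\preceq V_t\preceq(1+T)I$ for $t\le T$, so $\tau_K=T$ for $K=\lceil d\log_2(1+T)\rceil$. Define the ellipsoids and their *overlap function* by

$$\mathcal C_k(q)=\{\theta:Q_{\tau_k}(\theta)\le q\},\qquad g_q(\theta)=\sum_{k<K}\mathbb E\Big[\sqrt{\det V_{\tau_k}}\;\mathbf 1\{\theta\in\mathcal C_k(q)\}\Big].$$

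The function $g_q$ is deterministic. It depends on the policy and on $T$. The first lemma shows that $2\log g_q(\theta)$ can take the place of the log-determinant.

**Lemma 1.** *Let $q\ge\|\theta\|^2$. The event $\{Q_T^*(\theta)>q\}$ is a union of events $A_k(\theta)$, $k<K$, such that for every $H\in\mathcal F_{\tau_k}$,*

$$P_\theta(A_k(\theta)\cap H)\le2e^{(\|\theta\|^2-q)/2}\;\mathbb E\Big[\sqrt{\det V_{\tau_k}}\;\mathbf 1_H\,\mathbf 1\{\theta\in\mathcal C_k(q)\}\Big]. \tag{3}$$

*In particular,*

$$P_\theta(Q_T^*(\theta)>q)\le2e^{(\|\theta\|^2-q)/2}g_q(\theta). \tag{4}$$

*Proof.* Let $\sigma$ be the first time at which $Q_t(\theta)>q$. Since $Q_0(\theta)=\|\theta\|^2$, we have $\sigma\ge1$. Put $A_k(\theta)=\{\tau_k<\sigma\le\tau_{k+1}\}$.

The event $A_k(\theta)\cap H\cap\{\sigma=t\}$ belongs to $\mathcal F_t$. On this event $\theta\in\mathcal C_k(q)$, and the density (2) is at most $2\sqrt{\det V_{\tau_k}}\,e^{(\|\theta\|^2-q)/2}$. Summing over $t$ gives (3), and summing over $k$ gives (4). ∎

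The second lemma says that the unit ellipsoids $\mathcal C_k(1)$ cannot concentrate anywhere.

**Lemma 2.** *Let $Z\ge0$ be $\mathcal F_{\tau_k}$-measurable. Let $F\ge0$ be a deterministic Borel function with $F\ge Z$ on $\mathcal C_k(1)$. Then $\mathbb EZ\lesssim\|F\|_p$ for every $p\ge1$. In particular, if $H\in\mathcal F_{\tau_k}$ and $\mathcal C_k(1)$ lies in a fixed Borel set $W$ on $H$, then $\mathbb P(H)\lesssim|W|$.*

*Proof.* Given $\mathcal F_{\tau_k}$, the variable $Q_{\tau_k}(\Theta)$ is chi-squared with $d$ degrees of freedom. So it is at most one with a fixed probability $c>0$. The density of $\Theta$ is at most one, and therefore

$$c\,\mathbb EZ=\mathbb E\big[Z\,\mathbf 1\{\Theta\in\mathcal C_k(1)\}\big]\le\mathbb EF(\Theta)\le\|F\|_p.$$

For the last claim take $Z=\mathbf 1_H$, $F=\mathbf 1_W$ and $p=1$. ∎

To pass from $\mathcal C_k(1)$ to $\mathcal C_k(q)$, we need some results from harmonic analysis. A *$\rho$-tube* is a cylinder of length one and radius $\rho\in(0,1)$. The *Kakeya maximal conjecture* in $\mathbb R^d$ states that for every $\varepsilon>0$, all families of $\rho$-tubes $\mathcal T_i$ with $\rho$-separated directions satisfy

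$$\Big\|\sum_i\mathbf 1_{\mathcal T_i}\Big\|_{d/(d-1)}\le C_\varepsilon\rho^{-\varepsilon}. \tag{5}$$

See Mattila (2015, Chapter 22) for the equivalence of (5) with the other usual formulations. The conjecture implies that a Borel set containing a unit segment in every direction has dimension $d$. Wang and Zahl (2025) proved this consequence for $d=3$.

The *Nikodym maximal function* $N_\rho f(x)$ is the supremum of the averages of $|f|$ over $\rho$-tubes centered at $x$. For $1<p\le d$, let $\mathrm N(p)$ be the statement that for every $\varepsilon>0$,

$$\|N_\rho f\|_p\le C_\varepsilon\,\rho^{1-d/p-\varepsilon}\|f\|_p\qquad\text{for all }f\text{ and }\rho.$$

**Theorem 3** (Córdoba, 1977; Wolff, 1995; Tao, 1999). *The statement $\mathrm N(\frac{d+2}{2})$ holds for all $d\ge2$. The statement $\mathrm N(d)$ is equivalent to the Kakeya maximal conjecture in $\mathbb R^d$.*

The first claim is due to Córdoba for $d=2$ and to Wolff for $d\ge3$. The second is due to Tao.

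**Theorem 4** (Overlap bound). *Fix $A>0$ and let $1\le q\le A\log T$. Uniformly over policies,*

$$\|g_q\|_1\lesssim(\log T)^{d/2+1}.$$

*If $\mathrm N(p)$ holds, then for every fixed $\varepsilon>0$, uniformly over policies,*

$$\|g_q\|_{p'}\lesssim T^{\frac12(\frac dp-1)+\varepsilon}.$$

*Proof.* The product $\sqrt{\det V_{\tau_k}}\,|\mathcal C_k(q)|$ is a constant multiple of $q^{d/2}$. This gives the first bound.

For the second, let $f\ge0$ belong to $L^p$. Put $r=T^{-1/2}$, and let $f_r(x)$ be the average of $f$ over the ball of radius $r$ about $x$. Fix $k$, write $V=V_{\tau_k}$, and take any $x\in\mathcal C_k(1)$. Since $I\preceq V\preceq2TI$, the ellipsoid

$$\mathcal C'=\{x':\|x'-x\|_V\le4\sqrt q\}$$

contains the $r$-neighborhood of $\mathcal C_k(q)$. Its radius in every direction lies in $[r,4\sqrt q]$. Using polar coordinates about $x$,

$$\sqrt{\det V}\int_{\mathcal C_k(q)}f\ \lesssim\ \frac{q^{d/2}}{|\mathcal C'|}\int_{\mathcal C'}f_r\ \le\ d\,q^{d/2}\sup_{\|\omega\|=1}\ \sup_{r\le R\le4\sqrt q}\ \frac1R\int_0^Rf_r(x+u\omega)\,du.$$

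Choose $j$ with $4R\le2^jr<8R$. The last average is at most a constant times the average of $f$ over the cylinder with center $x$, direction $\omega$, radius $r$ and length $2^jr$. Let $N^{(j)}$ be the maximal operator over centered cylinders of this size. We have shown that for all $x\in\mathcal C_k(1)$,

$$\sqrt{\det V}\int_{\mathcal C_k(q)}f\ \lesssim\ q^{d/2}\sum_{j:\ 4\le2^j\le32\sqrt{qT}}N^{(j)}f(x).$$

By scaling, $N^{(j)}$ has the same norm on $L^p$ as $N_{2^{-j}}$. Apply Lemma 2 and $\mathrm N(p)$, and sum over $k$. This gives

$$\int fg_q\ \lesssim\ Kq^{d/2}(qT)^{\frac12(\frac dp-1+\varepsilon)}\|f\|_p.$$

The claim follows by duality. ∎

Now replace the log-determinant by a number $b$. The resulting ellipsoids undercover on the set

$$U(T,b,\delta)=\Big\{\theta:\ \|\theta\|\le1,\ \ P_\theta\big(Q_T^*(\theta)>b+2\log(1/\delta)\big)>\delta\Big\}.$$

**Corollary 5** (Volume bound). *For every policy and all $T\ge2$, $1\le b\le d\log T$ and $1/T\le\delta<1$,*

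$$|U(T,b,\delta)|\lesssim(\log T)^{d/2+1}e^{-b/2}.$$

*If $d=2$, or more generally if the Kakeya maximal conjecture holds in $\mathbb R^d$, then for every $\varepsilon>0$,*

$$|U(T,b,\delta)|\le C_{d,\varepsilon}\,T^\varepsilon\exp\Big(-\frac{d}{2(d-1)}\,b\Big). \tag{6}$$

*Proof.* Put $q=b+2\log(1/\delta)$. By (4), we have $g_q\ge\frac12e^{(b-1)/2}$ on $U(T,b,\delta)$. Apply Markov's inequality and Theorem 4, first in $L^1$ and then with $p=d$. ∎

## 3 Steering

All our lower bounds use one construction. We say that round $t$ *steers toward* $z\in\mathbb R^d$ if

$$x_t^\top(\hat\theta_{t-1}-z)=0,\qquad \|x_t\|^2_{V_{t-1}^{-1}}=\frac{d-1}{t+d-1},\qquad\|x_t\|\le1. \tag{7}$$

The orthogonality condition is the one used by Chen et al. (2026) to make a self-normalized martingale large.

Such a covariate exists after any history. The trace of $V_{t-1}$ is at most $t+d-1$, so its second smallest eigenvalue is at most $(t+d-1)/(d-1)$. The plane spanned by the two lowest eigenvectors contains a unit vector orthogonal to $\hat\theta_{t-1}-z$. Shortening this vector gives (7). Taking the lexicographically least solution makes the choice measurable.

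In a steering round, $\|x_t\|^2_{V_t^{-1}}$ equals the deterministic number

$$h_t=\frac{d-1}{t+2d-2}.$$

These numbers satisfy $\sum_{i\le t}h_i=(d-1)\log t+O(1)$ and $\sum_ih_i^2<\infty$. Hence $\sum_ih_i(\eta_i^2-1)$ converges almost surely. Moreover, the expectation of $e^{-u\eta_i^2}$ is at most $e^{-u+u^2}$ for $u\ge0$. Chernoff's method then gives, for some $c>0$ and all $v\ge0$,

$$P_\theta\Big(\sum_{i\le t}h_i\eta_i^2\le\sum_{i\le t}h_i-v\Big)\le e^{-cv^2}. \tag{8}$$

The next lemma shows that the target need only be close to the true parameter.

**Lemma 6.** *Suppose that rounds $s+1,\dots,t$ steer toward $z$, and that $\theta$ is the true parameter. Then*

$$\sqrt{Q_t(\theta)}\ \ge\ \Big(Q_s(\theta)+\sum_{i=s+1}^th_i\eta_i^2\Big)^{1/2}-2\|\theta-z\|_{V_t}.$$

*Proof.* Put $S_i=V_i(\hat\theta_i-z)$, so that $S_i=S_{i-1}+x_i(y_i-x_i^\top z)$. In a steering round $x_i^\top V_{i-1}^{-1}S_{i-1}=0$, and hence $V_i^{-1}S_{i-1}=V_{i-1}^{-1}S_{i-1}$. Expanding $Q_i(z)=S_i^\top V_i^{-1}S_i$ and summing gives

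$$Q_t(z)=Q_s(z)+\sum_{i=s+1}^th_i\big(\eta_i+x_i^\top(\theta-z)\big)^2.$$

By the triangle inequality,

$$\sqrt{Q_t(z)}\ge\Big(Q_s(\theta)+\sum_ih_i\eta_i^2\Big)^{1/2}-\Big(\|\theta-z\|_{V_s}^2+\sum_ih_i\big(x_i^\top(\theta-z)\big)^2\Big)^{1/2}.$$

The last term is at most $\|\theta-z\|_{V_t}$, because $h_i\le1$. Finally, $\sqrt{Q_t(\theta)}\ge\sqrt{Q_t(z)}-\|\theta-z\|_{V_t}$. ∎

*Remark 7.* The exponent in (6) cannot be increased. Consider the policy that always steers toward $0$. If $\|\theta\|\le t^{-1/2}$, then Lemma 6 and (8) give $\sqrt{Q_t(\theta)}\ge\sqrt{(d-1)\log t}-O(1)$ with probability at least $1/2$. So for $1\le b\le(d-1-\varepsilon)\log T$ and large $T$, the set $U(T,b,1/4)$ contains a ball of volume $\exp(-\frac{d}{2(d-1)}b-O(\sqrt b))$.

*Remark 8.* Sub-Gaussian noise alone would make our question trivial. If the noise is uniform on $\{-1,1\}$, a policy can repeat each coordinate vector until it has seen two different responses. It then knows $\theta$ and can steer toward it, so every parameter is exceptional.

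## 4 The Exceptional Set

For a given policy and $a>0$, recall that

$$E_a=\Big\{\theta\in\mathbb R^d:\ P_\theta\Big(\limsup_{t\to\infty}\frac{Q_t(\theta)}{\log t}\ge a\Big)>0\Big\}.$$

This is a Borel set, since $Q_t(\theta)$ is jointly measurable in $\theta$, the seed and the noise.

**Theorem 9.** *Let $D(a)=\frac{d}{d-1}(d-1-a)$.*

1. *There is a deterministic policy with the following property. For every $0<a\le d-1$, the parameters at which $\limsup_tQ_t(\theta)/\log t\ge a$ almost surely contain a dense $G_\delta$ set of dimension at least $D(a)$.*
2. *For every policy, $E_a$ is empty if $a>d-1$. If $0<a\le d-1$, then*
$$\dim E_a\le\min\Big\{\frac{d+2}{d}(d-1-a),\ d-a\Big\}.$$
3. *If $d=2$, or more generally if the Kakeya maximal conjecture holds in $\mathbb R^d$, then $\dim E_a\le D(a)$ for every policy and all $0<a\le d-1$.*
4. *If $0\le D(a)<1$, then $\dim E_a\le D(a)$ for every policy, in every dimension.*

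### 4.1 Lower Bound

Write $a=(d-1)(1-\alpha)$, so that $D(a)=d\alpha$. About $T^\alpha$ rounds suffice to locate $\theta$ on a grid of spacing $T^{-\alpha/2}$. Steering toward the grid point until time $T$ then gains $a\log T$, provided that $\theta$ is within about $T^{-1/2}$ of that point. The resulting exceptional set resembles the well-approximable numbers of the Jarník–Besicovitch theorem.

*Proof of Theorem 9, part 1.* Choose $\alpha_n\in[1/n,1-1/n]$, $n\ge2$, so that every point of $[0,1]$ is a limit point of the sequence. Put

$$T_n=2^{(n!)^2},\qquad r_n=T_n^{-1/2},\qquad\gamma_n=T_n^{-\alpha_n/2},\qquad m_n=\lceil nT_n^{\alpha_n}\rceil.$$

For all large $n$ we have $s_n:=T_{n-1}+dm_n<T_n$ and $r_n\le\gamma_n/4$. For these $n$, the policy uses rounds $T_{n-1}+1,\dots,T_n$ as follows.

- It plays each coordinate vector $m_n$ times.
- It rounds the vector of average responses to the nearest point $z_n$ of $\gamma_n\mathbb Z^d$.
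- It steers toward $z_n$ in the remaining rounds.

In all earlier rounds it plays $0$.

Let $G_n\subset\mathbb R$ be the open $r_n$-neighborhood of $\gamma_n\mathbb Z$. Choose a subsequence with $\alpha_{n_k}\to\alpha$, and let $G$ be the set of points that lie in infinitely many of the sets $G_{n_k}^d$. Since $\gamma_n\to0$, Baire's theorem shows that $G$ is a dense $G_\delta$.

Suppose that $\theta\in G_n^d$. With probability at least $1-2de^{-n/32}$, every average response is within $\gamma_n/4$ of its mean. In that case $z_n$ is the grid point nearest to $\theta$, and $\|\theta-z_n\|_{V_{T_n}}\le\sqrt{2d}$. Also $\log s_n=(\alpha_n+o(1))\log T_n$, so almost surely

$$\sum_{s_n<i\le T_n}h_i\eta_i^2=(d-1)(1-\alpha_n+o(1))\log T_n.$$

Lemma 6 and the Borel–Cantelli lemma now give $\limsup_tQ_t(\theta)/\log t\ge a$ almost surely, for every $\theta\in G$.

It remains to bound $\dim G$ when $\alpha>0$. We use the following standard estimate (Falconer, 2003, Example 4.6). Suppose that each interval of level $k-1$ of a Cantor set $F$ contains at least $M_k\ge2$ intervals of level $k$, separated by gaps of at least $\epsilon_k$, where $\epsilon_k$ is decreasing. Then

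$$\dim F\ge\liminf_k\frac{\log(M_1\cdots M_{k-1})}{-\log(M_k\epsilon_k)}.$$

Discard finitely many terms of the subsequence, and take at level $k$ closed intervals of length $r_{n_k}$ centered on $\gamma_{n_k}\mathbb Z$. We may use $\epsilon_k=\gamma_{n_k}/2$ and $M_k=\lfloor r_{n_{k-1}}/(2\gamma_{n_k})\rfloor$. Then $M_k\epsilon_k$ is comparable to $r_{n_{k-1}}$, and $\log M_{k-1}=(\alpha+o(1))\log(1/r_{n_{k-1}})$. Hence $\dim F\ge\alpha$.

Finally $F^d\subset G$, and Hausdorff dimension is superadditive under products. So $\dim G\ge d\alpha$. ∎

### 4.2 Upper Bound

*Proof of Theorem 9, parts 2 and 3.* Fix $0<a'<a''<a$. For $T=2^n$, put

$$r=T^{-1/2},\qquad q=a''\log T,\qquad B_n=\{\theta:g_q(\theta)\ge r^{-a'}\}.$$

Suppose that $\theta\notin B_n$ for all large $n$. By (4), the probabilities $P_\theta(Q_T^*(\theta)>q)$ are then $O(r^{a''-a'})$, which is summable in $n$. So $\limsup_tQ_t(\theta)/\log t\le a''$ almost surely. This proves that $E_a\subset\limsup_nB_n$.

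Let $n$ be so large that $q\ge2$. If $\|\theta'-\theta\|\le r$, then $\|\theta'-\theta\|_{V_T}\le\sqrt q$, and hence $g_{4q}(\theta')\ge g_q(\theta)$. Take a maximal $2r$-separated subset of $B_n$, and let $L_n$ be its size. The open balls of radius $r$ about its points are disjoint, and $g_{4q}\ge r^{-a'}$ on each of them. So for every $m\ge1$,

$$L_n\lesssim r^{-d}\big(r^{a'}\|g_{4q}\|_m\big)^m.$$

Suppose that $\mathrm N(p)$ holds. Theorem 4, with $m=1$ and $m=p'$, gives

$$L_n\le r^{-\beta-o(1)},\qquad\beta=\min\{d-a',\ p'(d-1-a')\}.$$

By Theorem 3 we may always take $p=(d+2)/2$, for which $p'=(d+2)/d$. Under the Kakeya maximal conjecture we may take $p=d$.

If $a>d-1$, choose $a'>d-1$. Then $\beta<0$, so $B_n$ is eventually empty, and so is $E_a$.

Otherwise, $B_n$ is covered by $L_n$ balls of radius $2r$, and $\sum_nL_n2^{-ns/2}<\infty$ for every $s>\beta$. Hence $\dim E_a\le\beta$. Letting $a'$ increase to $a$ finishes the proof. ∎

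### 4.3 Small Exceptional Sets ($D(a)<1$)

The previous proof counts balls at the single scale $T^{-1/2}$. Hausdorff dimension gives information at all scales, and for small sets this removes the need for a maximal inequality. The argument adapts the bush and two-ends ideas of Bourgain (1991) and Wolff (1995). An ellipsoid that carries much mass must contain two distant points, and few ellipsoids pass through both.

*Proof of Theorem 9, part 4.* Suppose that $\dim E_a>D(a)$. Choose $0<a'<a$, $s$ and $\varepsilon>0$ so that, with $\alpha=1-a'/(d-1)$,

$$d\alpha+2\varepsilon<s<\min\{1,\dim E_a\}.$$

By Frostman's lemma, there is a probability measure $\mu$ with compact support in $E_a$ that gives mass at most $C_0u^s$ to every ball of radius $u$.

Put $r=T^{-1/2}$ and $q=a'\log T$. We will show that for some $c>0$,

$$\int P_\theta(Q_T^*(\theta)>q)\,d\mu(\theta)\lessapprox r^c. \tag{9}$$

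The Borel–Cantelli lemma along $T=2^n$ then gives $\mu(E_a)=0$, which is a contradiction.

Fix $k<K$ and write $\mathcal C=\mathcal C_k(q)$. Fix dyadic numbers $1\ge\ell_1\ge\dots\ge\ell_d\ge r/2$. Let $H$ be the event that, for every $i$, the $i$th largest semi-axis of $\mathcal C_k(1)$ lies in $(\ell_i/2,\ell_i]$. There are $O((\log T)^{d+1})$ choices of $k$ and $(\ell_i)$. So it suffices to bound $\int P_\theta(A_k(\theta)\cap H)\,d\mu(\theta)$ for each choice.

Put $\kappa=\ell_1\ell_2\,r^{-1-\alpha}$. Since every $\ell_i\ge r/2$, we have

$$\ell_1\lesssim\kappa r^\alpha,\qquad \ell_1\cdots\ell_d\gtrsim\kappa r^{d-1+\alpha}.$$

Also $e^{-q/2}=r^{(d-1)(1-\alpha)}$. Hence (3) gives, for large $T$, for $\theta$ in the support of $\mu$, and for every $H'\subset H$ in $\mathcal F_{\tau_k}$,

$$P_\theta(A_k(\theta)\cap H')\lesssim\kappa^{-1}r^{-d\alpha}\,\mathbb P(H',\ \theta\in\mathcal C). \tag{10}$$

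*Small ellipsoids.* Suppose that $\kappa<r^\varepsilon$. On $H\cap\{\theta\in\mathcal C\}$, the ellipsoid $\mathcal C$ lies in the ball of radius $2\sqrt q\,\ell_1$ about $\theta$. Lemma 2 gives

$$\mathbb P(H,\ \theta\in\mathcal C)\lessapprox\ell_1^d\lesssim\kappa^dr^{d\alpha}.$$

So the right side of (10) is $\lessapprox\kappa^{d-1}\le r^\varepsilon$.

From now on let $\kappa\ge r^\varepsilon$, and put $m=\kappa r^{d\alpha+\varepsilon}$.

*Ellipsoids of small mass.* Take $H'=H\cap\{\mu(\mathcal C)\le m\}$. By Fubini's theorem, the integral of (10) with respect to $\mu$ is $\lesssim\kappa^{-1}r^{-d\alpha}m=r^\varepsilon$.

*Ellipsoids of large mass.* Take $H'=H\cap\{\mu(\mathcal C)>m\}$ and put $u=(m/2C_0)^{1/s}$. On $H'$, the part of $\mathcal C$ at distance at least $u$ from $\theta$ has mass at least $m/2$. Therefore

$$\mathbb P(H',\ \theta\in\mathcal C)\le\frac2m\int_{\|\theta'-\theta\|\ge u}\mathbb P(H,\ \theta,\theta'\in\mathcal C)\,d\mu(\theta'). \tag{11}$$

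Suppose that $H$ holds and that $\theta,\theta'\in\mathcal C$ are at distance $w$. Then $w\le2\sqrt q\,\ell_1$. The sine of the angle between $\theta'-\theta$ and the major axis of $\mathcal C$ is at most $2\sqrt q\,\ell_2/w$. So the distance from any point of $\mathcal C$ to the line through $\theta$ and $\theta'$ is at most

$$\frac{4q\,\ell_1\ell_2}{w}+2\sqrt q\,\ell_2\le\frac{8q\,\ell_1\ell_2}{w}.$$

Thus $\mathcal C$ lies in a deterministic cylinder of this radius and of length $4\sqrt q\,\ell_1$. By Lemma 2,

$$\mathbb P(H,\ \theta,\theta'\in\mathcal C)\lessapprox\ell_1(\ell_1\ell_2/w)^{d-1}\lesssim\kappa^dr^{d\alpha}(r/w)^{d-1}.$$

Since $s<d-1$, summing over dyadic shells gives

$$\int_{\|\theta'-\theta\|\ge u}\|\theta'-\theta\|^{1-d}\,d\mu(\theta')\lesssim u^{s+1-d}\lesssim mu^{1-d}.$$

Substituting into (11) and (10), we get $P_\theta(A_k(\theta)\cap H')\lessapprox(\kappa r/u)^{d-1}$. Finally, because $s<1$ and $\kappa\ge r^\varepsilon$,

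$$\frac{\kappa r}{u}\lesssim\kappa^{1-1/s}\,r^{1-(d\alpha+\varepsilon)/s}\le r^{1-(d\alpha+2\varepsilon)/s}.$$

The last exponent is positive. This proves (9). ∎

## 5 The Kakeya Problem

We now prove the converse of Corollary 5. A policy can reproduce any configuration of direction-separated tubes at a small scale, and its failure probability at a point then records how many tubes contain that point. Shrinking the configuration and approaching it along much longer tubes is also how Tao (1999) passes from Nikodym estimates to Kakeya estimates.

**Theorem 10.** *For each $d\ge2$, the following statements are equivalent.*

1. *The Kakeya maximal conjecture holds in $\mathbb R^d$.*
2. *For every $\varepsilon>0$, the volume bound (6) holds for all policies and all $T\ge2$, $1\le b\le d\log T$ and $1/T\le\delta<1$.*

*Proof.* Corollary 5 shows that the first statement implies the second. Assume the second. Let $\mathcal T_i$ be $\rho$-tubes with centers $c_i$ and $\rho$-separated unit directions $\omega_i$. Put $M=\sum_i\mathbf 1_{\mathcal T_i}$, and note that $M\lesssim\rho^{1-d}$. We must prove (5), and we may assume that $\rho$ is small.

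We may also assume that every $c_i$ lies in $[0,1)^d$. To see this, for $j\in\mathbb Z^d$ let $M_j$ count the tubes with center in $j+[0,1)^d$. The supports of the $M_j$ have bounded overlap, so with $d'=d/(d-1)$,

$$\|M\|_{d'}^{d'}\lesssim\sum_j\|M_j\|_{d'}^{d'}\le\Big\|\sum_jM_j(\cdot+j)\Big\|_{d'}^{d'}.$$

The last function counts translated tubes with centers in $[0,1)^d$.

*The policy.* Put

$$n=\lceil\rho^{-2d(d-1)}\rceil,\qquad\ell=n^{-1/2},\qquad T=\lceil n/\rho^2\rceil.$$

The seed is a uniformly random orthogonal matrix $O$. Let $x_t'$ and $V_t'$ be the covariates and design matrices that the deterministic rule for steering toward $0$ produces from the observed responses. For $t\le n$, play $x_t=Ox_t'$. Condition (7) with $z=0$ is invariant under orthogonal maps, so these rounds steer toward $0$.

Choose measurably a unit eigenvector $\omega'$ for the smallest eigenvalue of $V_n'$, and put $\omega=O\omega'$. If $\|\omega-\omega_i\|<\rho/2$ for some $i$, say that tube $i$ is *selected* and put $z=\ell c_i$. At most one tube is selected. If none is, put $z=0$. In rounds $n+1,\dots,T$, steer toward $z$.

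*The error is large on the whole selected tube.* Every round is a steering round, so

$$\det V_t=\prod_{j\le t}\Big(1+\frac{d-1}{j+d-1}\Big),$$

which is comparable to $t^{d-1}$. The vector $\omega$ is a lowest eigenvector of $V_n$, so $\|\omega\|_{V_n}^2\le(\det V_n)^{1/d}$.

Abbasi-Yadkori et al. (2011) show that $\|x\|_A^2/\|x\|_B^2\le\det A/\det B$ whenever $0\prec B\preceq A$ and $x\ne0$. Therefore

$$\|\omega\|_{V_T}^2\le\|\omega\|_{V_n}^2\,\frac{\det V_T}{\det V_n}\lesssim n^{(d-1)/d}\rho^{-2(d-1)}\le n.$$

Suppose that tube $i$ is selected and that $\theta\in\ell\mathcal T_i$. Then $\theta-z=u\omega+v$ with $|u|\le\ell$ and $\|v\|\le2\ell\rho$. It follows that $\|\theta-z\|_{V_T}\lesssim1$. Also $\|\theta\|\lesssim\ell$, so $\|\theta\|_{V_n}\lesssim1$. Applying Lemma 6 to each of the two phases gives

$$\sqrt{Q_T(\theta)}\ge\Big(\sum_{t\le T}h_t\eta_t^2\Big)^{1/2}-O(1). \tag{12}$$

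*The probability of selection.* Fix $0<\varepsilon<1/10$ and an integer $1\le m\le\max M$. Let $\theta$ satisfy $M(\theta/\ell)\ge m$. Let $A\in\mathcal F_n$ be the event that a tube containing $\theta/\ell$ is selected.

Under $P_0$ the responses are independent of $O$, so $\omega$ is uniform on the sphere. Hence $P_0(A)\gtrsim m\rho^{d-1}$.

For $k>1$, the $k$th moment under $P_\theta$ of the density $dP_0/dP_\theta$ on $\mathcal F_n$ is at most $\exp(k(k-1)n\|\theta\|^2/2)$. This follows by conditioning on one round at a time. Since $n\|\theta\|^2\lesssim1$, Hölder's inequality with $k=1+1/\varepsilon$ gives

$$P_\theta(A)\gtrsim P_0(A)^{1+\varepsilon}\gtrsim(m\rho^{d-1})^{1+\varepsilon}.$$

Put

$$\delta=m\rho^{d-1}T^{-\varepsilon},\qquad q=(d-1-\varepsilon)\log T,\qquad b=q-2\log(1/\delta).$$

Our choice of $T$ ensures that $\rho^{d-1}\ge T^{-1/4}$. So for small $\rho$ we have $1/T\le\delta<1$, $1\le b\le d\log T$ and $P_\theta(A)\ge2\delta$.

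By (12) and (8), the probability of $A\cap\{Q_T(\theta)\le q\}$ is at most $\exp(-c\varepsilon^2\log^2T)$ for some $c>0$. For small $\rho$ this is less than $\delta$. Hence $P_\theta(Q_T(\theta)>q)>\delta$, and so $\theta\in U(T,b,\delta)$.

*Applying the volume bound.* Since $T^{-1/2}\le\ell\rho$,

$$e^{-b/2}=\frac{e^{-q/2}}{\delta}\le T^{3\varepsilon/2}\,\frac{\ell^{d-1}}{m}.$$

Now (6) yields

$$\ell^d\,|\{M\ge m\}|\le|U(T,b,\delta)|\lesssim T^{4\varepsilon}\,\ell^d\,m^{-d/(d-1)}.$$

The factor $\ell^d$ cancels. Summing over dyadic values of $m$ gives

$$\int M^{d/(d-1)}\lesssim T^{4\varepsilon}\log(1/\rho).$$

Since $T$ is at most a fixed power of $1/\rho$ and $\varepsilon$ is arbitrary, this proves (5). ∎

*Remark 11.* The proof uses only the error at time $T$, so Theorem 10 also holds for fixed-time confidence sets. It does use polynomially small values of $\delta$. We do not know whether the bound $\dim E_a\le D(a)$ alone implies a Kakeya estimate.

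## 6 Application to the Linear Bandit Problem

In round $t$, the learner receives a nonempty compact subset $\mathcal D_t$ of the unit ball, plays $x_t\in\mathcal D_t$ and observes $y_t$. The sets $\mathcal D_t$ may be generated from the seed and the past responses by any measurable rule that does not depend on $\theta$. The regret is

$$R(T)=\sum_{t\le T}\max_{x\in\mathcal D_t}(x-x_t)^\top\theta.$$

Fix $0<a\le d-1$, and consider the optimistic algorithm

$$x_t\in\operatorname*{argmax}_{x\in\mathcal D_t}\Big\{x^\top\hat\theta_{t-1}+\sqrt{a\log t}\,\|x\|_{V_{t-1}^{-1}}\Big\},$$

with ties broken measurably. The squared radius from (1) can be as large as $d\log t$. That a smaller radius works for almost every $\theta$ follows from the Bayesian argument. Theorem 9 bounds the dimension of the parameters that are put at risk.

**Corollary 12.** *Fix the rule that generates the action sets. For every $\theta$ outside a set of dimension at most $\min\{\frac{d+2}{d}(d-1-a),\,d-a\}$, almost surely,*

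$$\limsup_{T\to\infty}\frac{R(T)}{\sqrt T\log T}\le2\sqrt{2ad}.$$

*In the cases covered by parts 3 and 4 of Theorem 9, the excluded set has dimension at most $D(a)$.*

*Proof.* The rule and the algorithm together form a policy. Let $\theta\notin E_a$. Almost surely, $Q_{t-1}(\theta)\le a\log t$ for all large $t$. In those rounds, optimism bounds the instantaneous regret by $2\sqrt{a\log t}\,\|x_t\|_{V_{t-1}^{-1}}$. The determinant bound of Abbasi-Yadkori et al. (2011) gives

$$\sum_{t\le T}\|x_t\|_{V_{t-1}^{-1}}^2\le2d\log(1+T/d).$$

The claim follows from the Cauchy–Schwarz inequality and Theorem 9. ∎
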